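# James-Stein estimation of the first principal component with quasi-polynomially many targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The James-Stein estimator of the first principal component needs only two observations and no normality, but it helps only when its shrinkage target is correlated with the truth. We ask how far it can be improved by supplying a list of $N$ targets. We use a single spike model with dimension $p\uparrow\infty$, a fixed number $n\ge2$ of observations and nonvanishing scores. The noise has concentrated length and bounded covariance, and is otherwise arbitrary. If $\log N=o((\log p)^2/\log\log p)$, there is an estimator that asymptotically does as well as shrinkage toward the best target on the list. Conversely, there is a list with $\log N\le(\log p)^n$ that is known to contain the principal component, yet every estimator retains in the worst case at least a sixth of the original James-Stein error. For two observations, the critical exponent of $\log p$ is therefore exactly two.

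## 1. Introduction

The estimator of James & Stein (1961) may shrink toward any fixed target, and its benefit depends on how good a guess that target is. Shkolnik (2021), building on Goldberg, Papanicolaou & Shkolnik (2022), showed that the same holds for principal components of high dimension and low sample size data. Let $b\in\mathbb R^p$ be the first population principal component, and let $r$ be the sine of its angle to the target. As $p\uparrow\infty$ with $n\ge 2$ fixed, shrinkage changes the squared sine of the angle between the sample eigenvector and $b$ from

$$\frac1{1+\Lambda}\qquad\text{to}\qquad\frac{r^2}{1+r^2\Lambda},\tag{1}$$

where $\Lambda$ is a signal-to-noise ratio. The proof uses only laws of large numbers for the noise. Its target is the constant vector, and nothing is gained when $r=1$.

The natural way to improve (1) is to make more guesses. Given a list of $N$ targets, one would like to attain (1) with the smallest $r$ on the list. For Gaussian noise this is easy whenever $\log N=o(p)$. We ask how large $N$ may be when the shape of the noise distribution is left unrestricted. Choosing the target best aligned with the sample eigenvector then fails already at $N=p$. Chebyshev's inequality and a union bound over all $n$ observations reach only $N=o(p^n)$.

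The answer is quasi-polynomial in $p$. We assume that the scores do not vanish, that the length of the noise concentrates, and that its covariance has norm $O(p^{1-\alpha})$ for some $\alpha>0$. Theorem 3.1 then matches the best target on any list with

$$\log N=o\big((\log p)^2/\log\log p\big).\tag{2}$$

Theorem 3.2 constructs a list with $\log N\le(\log p)^n$ on which this is impossible. The list contains $b$, so its best target has zero error. Still, no estimator improves uniformly on shrinkage toward the constant vector by more than a factor of six. For $n=2$ the two bounds on $\log N$ agree up to the factor $\log\log p$. For $n\ge3$ they place the critical exponent between $2$ and $n$, and we do not determine it.

The estimator is computed from the data matrix $Y=(y_1,\dots,y_n)$ as follows.

**Step 1.** Let $V$ be the span of $y_1$ and $B(y_1/|y_1|)$. Here $B$ is a map, built from the list in Proposition 3.5, that assigns to each unit vector a subspace of dimension $p^{o(1)}$.

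**Step 2.** Let $\omega\in\mathbb R^n$ be a leading unit eigenvector of $L=Y^\top Y/p$, and let $\hat\delta^2$ be the average of its other $n-1$ eigenvalues. With $P_V$ the orthogonal projection onto $V$, set

$$\eta=\frac1{\sqrt p}\sum_{k=2}^n\omega_ky_k,\qquad\hat\nu^2=\hat\delta^2(1-\omega_1^2),\qquad c=1-\frac{\hat\nu^2}{|\eta-P_V\eta|^2}.$$

**Step 3.** Return $\hat b=\hat\eta/|\hat\eta|$, where $\hat\eta=P_V\eta+c\,(\eta-P_V\eta)$. If a denominator vanishes, return any fixed unit vector.

Steps 2 and 3 are James-Stein shrinkage toward a subspace. The new ingredient is Step 1. One observation may not identify the best target, but it determines a small subspace that serves equally well. The map $B$ comes from a convex program of exponential size, so our result concerns statistical rather than computational feasibility.

Shrinkage of an eigenvector toward a subspace was developed by Gurdogan & Kercheval (2022) and Goldberg, Gurdogan & Kercheval (2025). Yoon & Jung (2025) treat several spikes, and Seong, Hong & Jung (2026) treat proportional asymptotics and subspaces of growing dimension. These methods use a list through its span, so they give no improvement once the targets span $\mathbb R^p$. Gurdogan & Shkolnik (2026) prove lower bounds for all estimators at fixed $n$, but their obstruction requires two or more spikes. For a Gaussian mean, many targets are handled by George (1986) and Leung & Barron (2006). We know of no earlier result that allows arbitrary lists of superpolynomial size under second moment conditions at fixed $n$, or that rules out lists of quasi-polynomial size.

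Several ideas come from other fields. Splitting a graph into pieces with few large eigenvalues is due to Arora, Barak & Steurer (2015). Barak et al. (2015) used Reed–Muller codes to show the limits of that method, and our example was suggested by theirs. The link between entropy and hypercontractivity in Lemma 4.1 is that of Carlen & Cordero-Erausquin (2009) and Nair (2014). Lemma 4.2 adapts the mixing argument of Diaconis & Saloff-Coste (1996). Narrowing the candidates with one sample and resolving them with another resembles the semi-verified model of Charikar, Steinhardt & Valiant (2017).

Section 2 states the model, Section 3 the results, and Section 4 the proofs. Appendix A proves the entropy lemma. We write $|\cdot|$ for the Euclidean and spectral norms, and $m(u)$ and $s^2(u)$ for the mean and variance of the entries of $u$. Logarithms are natural. The loss is

$$\mathrm{SPH}(u\,|\,b)=1-\frac{\langle u,b\rangle^2}{|u|^2|b|^2},$$

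which is at most $|u-b|^2$ when $|b|=1$.

## 2. A spiked model with a list of targets

As in Shkolnik (2021), let $y\in\mathbb R^p$ have mean zero and covariance

$$\Sigma=\Gamma+\beta\beta^\top,\qquad\Gamma\beta=0,\qquad b=\beta/|\beta|.$$

Define the score $\psi=\langle\beta,y\rangle/|\beta|^2$ and the noise $\epsilon=y-\psi\beta$. Then $\langle\epsilon,b\rangle=0$ and $\mathrm E(\epsilon\epsilon^\top)=\Gamma$. A *model* is a law for $y$. We consider sequences of models indexed by $p$, which need not be nested.

**Assumption 2.1.** *We observe a fixed number $n\ge2$ of i.i.d. copies $y_1,\dots,y_n$ of $y$. As $p\uparrow\infty$:*

1. *$|\beta|^2/p$ has a limit in $(0,\infty)$;*
2. *$\psi$ converges in law to a variable with no atom at zero;*
3. *$|\epsilon|^2/p\to\delta^2$ in probability, for a constant $\delta\in(0,\infty)$;*
4. *$|\Gamma|=O(p^{1-\alpha})$ for some $\alpha>0$.*

Conditions 1–3 follow from those of Shkolnik (2021), except that we exclude an atom at zero. Condition 4 is additional. It holds whenever the non-spiked eigenvalues are bounded, and Remark 4.3 shows that some rate is needed. The noise may depend on the score, its entries may be dependent, and its law may vary with $\beta$.

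A *list* is a nonrandom set $\mathcal Z=\mathcal Z_p$ of $N$ unit vectors. For $z\in\mathcal Z$, the James-Stein error in (1) is

$$J(z)=\frac{r^2}{1+r^2\Lambda},\qquad r^2=\mathrm{SPH}(z\,|\,b),\qquad\Lambda=\sum_{k=1}^n\frac{\langle y_k,b\rangle^2}{p\,\delta^2}.\tag{3}$$

Suppose $z$ is the constant unit vector, $m(\beta)=\mu$, $s^2(\beta)=\sigma^2$ and $\psi=\pm1$. Then (3) equals

$$J_0=\frac{\sigma^2}{\mu^2+\sigma^2}\cdot\frac1{1+n\sigma^2/\delta^2},\tag{4}$$

the limit given by Proposition 2.7 and Theorem 3.2 of Shkolnik (2021).

**Remark 2.2.** If $\epsilon$ is Gaussian, $|\Gamma|$ is bounded and $\log N=o(p)$, then $\max_z|\langle\epsilon,z\rangle|=o_P(\sqrt p)$. The target best aligned with the sample eigenvector $h$ is then asymptotically the best one.

This rule fails under Assumption 2.1. Let the list be an orthonormal basis $u_1,\dots,u_p$. Take $\beta=\sqrt p\,u_1$, $\psi=\pm1$ and $\epsilon=\pm\delta\sqrt p\,u_I$, with independent fair signs and $I$ uniform on $\{2,\dots,p\}$. With probability tending to one, $h$ is proportional to $nu_1+\delta\sum_k\pm u_{I_k}$. For $\delta>n$, the rule selects a target orthogonal to $b$.

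## 3. James-Stein estimation with many targets

### 3.1. The upper and lower bounds

**Theorem 3.1.** *Suppose the lists satisfy (2). The estimator $\hat b$ of Section 1 depends only on the data and the list. For every sequence of models satisfying Assumption 2.1,*

$$\mathrm{SPH}(\hat b\,|\,b)\le\min_{z\in\mathcal Z}J(z)+o_P(1).$$

*In particular, $\hat b$ is consistent if $\min_z\mathrm{SPH}(z\,|\,b)\to0$.*

The list need not contain $b$. If it contains the constant vector, then $\hat b$ is asymptotically no worse than the original James-Stein estimator.

**Theorem 3.2.** *Fix $n\ge2$, $\mu\ge0$, $\sigma,\delta>0$ and a power of two $q\ge1+\delta^2/\sigma^2$. For all large $p$ there is a family $\mathcal F_p$ of at most $\exp((\log p)^n)$ models, each with*

$$m(\beta)=\mu,\quad s^2(\beta)=\sigma^2,\quad\psi\text{ a fair sign},\quad|\epsilon|^2=\delta^2p,\quad|\Gamma|\le2q\delta^2,$$

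*such that*

$$\liminf_{p\uparrow\infty}\ \inf_{\tilde b}\ \max_{\mathcal F_p}\ \mathrm E\,\mathrm{SPH}(\tilde b\,|\,b)\ \ge\ \rho\,J_0,\qquad\rho=\frac{n+\delta^2/\sigma^2}{q}\Big(1-\frac1q\Big)^{n-1}.$$

*The infimum is over all estimators, including those designed with knowledge of $\mathcal F_p$.*

**Remark 3.3.** Let $q$ be the least power of two with $q\ge n+\delta^2/\sigma^2$. Then

$$\rho\ge\tfrac12(1-1/n)^{n-1}\ge1/(2e)>1/6.$$

The constant is close to one for suitable weak signals. If $\delta^2/\sigma^2=q-1$, then $\rho\to1$ as $q\uparrow\infty$, and $\rho=1-q^{-2}$ when $n=2$. For example, take $n=2$ and $\delta^2=3\sigma^2$. Knowing a list of $p^{\log p}$ vectors that contains $b$ may then remove no more than a sixteenth of the James-Stein error.

**Corollary 3.4.** *Let $n=2$ and $\theta>0$. An estimator with the guarantee of Theorem 3.1 exists for every sequence of lists with $\log N\le(\log p)^\theta$ if and only if $\theta<2$.*

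*Proof.* For $\theta<2$, apply Theorem 3.1. For $\theta\ge2$, let the list consist of the vectors $b$ of the models in $\mathcal F_p$, so that $\min_zJ(z)=0$. Given an estimator, choose its worst model for each $p$. This sequence satisfies Assumption 2.1. The loss is bounded and its mean stays away from zero, so it is not $o_P(1)$. ∎

### 3.2. The geometry of target selection

Theorem 3.1 rests on a deterministic fact that does not involve the dimension.

**Proposition 3.5.** *Let $\mathcal Z$ be a set of at most $N$ unit vectors in $\mathbb R^p$, where $N\ge16$, and let $0<\tau\le1$. Put*

$$\Delta=\sqrt{\log N\,\log\log N},\qquad D=\exp(10\Delta/\tau).$$

*There are subspaces $A(z)$ for $z\in\mathcal Z$ and $B(x)$ for $|x|=1$, all of dimension at most $D$, with the following property. For every pair $(z,x)$ there is a vector $v=v(z,x)$ with*

$$|v|\le1,\quad\operatorname{dist}(v,A(z))\le\tau,\quad\operatorname{dist}(v,B(x))\le\tau,\quad|\langle z-v,x\rangle|\le5\tau.\tag{5}$$

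*The maps $B$ and $v$ may be taken Borel with finitely many values.*

In Step 1 we enlarge $N$ to $16$ if necessary and take $\tau=\min\{1,\sqrt{\Delta/\log p}\}$. Condition (2) gives $\Delta=o(\log p)$. Hence $\tau\to0$, and $D=p^{10\tau}$ for large $p$.

To see how (5) is used, let $z$ be the best target and let $x$ be the direction of $y_1$. The subspace $A(z)$ is small and nonrandom, so the noise is nearly orthogonal to it. The noise is therefore nearly orthogonal to $v$, even though $v$ depends on the data. The last inequality in (5) then shows that $v$ is as well aligned with $b$ as $z$ is. Finally, $v$ is close to $B(x)$, which can be computed without knowing $z$.

## 4. Proofs of the main results

The argument has three parts.

1. Sections 4.1 and 4.2 prove Proposition 3.5, first on average over a random pair $(z,x)$ and then for every pair.
2. Section 4.3 deduces Theorem 3.1.
3. Section 4.4 constructs the models of Theorem 3.2.

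We use two classical results.

**Theorem (minimax; Sion 1958).** *Let $\mathcal C$ and $\mathcal P$ be nonempty compact convex subsets of Euclidean spaces. If $f$ is continuous on $\mathcal C\times\mathcal P$, convex in its first argument and concave in its second, then $\min_{\mathcal C}\max_{\mathcal P}f=\max_{\mathcal P}\min_{\mathcal C}f$.*

**Theorem (Weyl, Davis–Kahan; see Yu, Wang & Samworth 2015).** *The ordered eigenvalues of symmetric matrices $L$ and $L'$ differ by at most $|L-L'|$. If the two largest eigenvalues of $L'$ differ by $g>0$, then the leading unit eigenvectors, suitably signed, differ by at most $3|L-L'|/g$.*

### 4.1. Splitting into hypercontractive pieces

Fix $\kappa\in(0,1]$ and let $\lambda=(2+\kappa)/(1+\kappa)$. Then $1<\lambda<2$, and the conjugate exponent of $\lambda$ is $(1+\kappa)\lambda$. We call a finitely supported law of a pair $(Z,X)$ *hypercontractive* if, for all real functions $F$ and $G$,

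$$\mathrm E\big(F(Z)G(X)\big)\le\|F(Z)\|_\lambda\,\|G(X)\|_\lambda.\tag{6}$$

The first lemma writes any law as a mixture of hypercontractive ones. Either coordinate alone carries all but $\kappa\log N$ of the information that the pair has about the mixture label. We write $I$ for mutual information and give the proof in Appendix A.

**Lemma 4.1.** *Let $(Z,X)$ take finitely many values, with $Z$ taking at most $N$. There is a finitely valued variable $U$, jointly distributed with $(Z,X)$, such that the law of $(Z,X)$ given each value of $U$ is hypercontractive and*

$$I(U;Z\,|\,X)+I(U;X\,|\,Z)\le\kappa\log N.$$

On a hypercontractive piece, one small subspace accounts for the inner product of the pair.

**Lemma 4.2.** *Let $(Z,X)$ be unit vectors with a hypercontractive law, with $Z$ taking at most $N$ values. Let $j\ge1$ be an integer with $(1+\kappa)^{2j}\ge\log N$, and let $0<\tau\le1$. There is a subspace $W$ with*

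$$\dim W\le e\,\tau^{-8j}\qquad\text{and}\qquad\mathrm E\langle Z-P_WZ,X\rangle^2\le\tau^2.$$

*Proof.* Let $TF=\mathrm E(F(Z)\,|\,X)$. Its adjoint is $T^*G=\mathrm E(G(X)\,|\,Z)$. Put $K=T^*T$.

By duality, (6) gives $\|TF\|_{(1+\kappa)\lambda}\le\|F\|_\lambda$. For $s\ge\lambda$, apply this to $|F|^{s/\lambda}$ and use Jensen's inequality $|TF|^{s/\lambda}\le T|F|^{s/\lambda}$. We obtain

$$\|TF\|_{(1+\kappa)s}\le\|F\|_s.$$

The same bound holds for $T^*$. Iterating from the exponent $2$ gives $\|K^jF\|_s\le\|F\|_2$ with $s=2(1+\kappa)^{2j}\ge2\log N$. Writing $\pi$ for the law of $Z$, we have on its support

$$|K^jF(z)|\le\pi(z)^{-1/s}\,\|F\|_2.\tag{7}$$

Set $\gamma=\tau^{8j}/e$. Let $W$ be spanned by the eigenvectors of $\mathrm E(ZZ^\top)$ with eigenvalues above $\gamma$. This matrix has trace one, so $\dim W\le1/\gamma$. Define

$$\bar z=z-P_Wz,\qquad\Phi(z)=\bar z\bar z^\top,\qquad F_z(z')=\operatorname{tr}\big(\Phi(z)\Phi(z')\big)=\langle\bar z,z'\rangle^2.$$

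Since $0\le F_z\le1$ and $\bar z\perp W$, we have $\|F_z\|_2^2\le\mathrm E\langle\bar z,Z\rangle^2\le\gamma$.

Let $T$ and $K$ act entrywise on matrix-valued functions, and let $(\cdot,\cdot)$ denote the expected Frobenius inner product. By (7) and concavity,

$$(\Phi,K^j\Phi)=\sum_z\pi(z)\,K^jF_z(z)\le\sqrt\gamma\sum_z\pi(z)^{1-1/s}\le\sqrt\gamma\,N^{1/s}\le\sqrt{e\gamma}=\tau^{4j}.$$

The operator $K$ is positive semidefinite and $(\Phi,\Phi)\le1$. Hölder's inequality in an eigenbasis of $K$ therefore gives

$$(\Phi,K\Phi)\le(\Phi,K^j\Phi)^{1/j}\le\tau^4.$$

Finally, $XX^\top$ has Frobenius norm one, so by Cauchy–Schwarz,

$$\mathrm E\langle\bar Z,X\rangle^2=(T\Phi,XX^\top)\le(T\Phi,T\Phi)^{1/2}=(\Phi,K\Phi)^{1/2}\le\tau^2.\qquad∎$$

### 4.2. Constructing the subspaces

We now prove Proposition 3.5. Since $N\ge16$, we have $1\le\Delta\le\log N$. Set

$$\kappa=\frac\Delta{\log N},\qquad j=\lceil\Delta\rceil,\qquad t=\frac{1+\Delta}\tau,\qquad D_0=e^{t+1}\tau^{-8j}.$$

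As $(1+\kappa)^2\ge e^\kappa$ on $[0,1]$, we have $(1+\kappa)^{2j}\ge e^{\kappa\Delta}=\log N$. Thus Lemma 4.2 applies with this $j$.

Let $\mathcal X$ be a finite $\tau$-net of the unit sphere. Let $\mathcal C$ be the set of families $(A_z,B_x,v_{zx})$, indexed by $z\in\mathcal Z$ and $x\in\mathcal X$, in which $A_z$ and $B_x$ are symmetric matrices and

$$\operatorname{tr}A_z\le D_0,\quad\operatorname{tr}B_x\le D_0,\quad|v_{zx}|\le1,\quad v_{zx}v_{zx}^\top\preceq A_z,\quad v_{zx}v_{zx}^\top\preceq B_x.$$

This set is compact. It is convex because $v\mapsto\langle v,w\rangle^2$ is convex for each $w$.

*An average bound.* We claim that for each law $\mathrm P$ on $\mathcal Z\times\mathcal X$, some member of $\mathcal C$ satisfies

$$\mathrm E\,|\langle Z-v_{ZX},X\rangle|\le3\tau.\tag{8}$$

Take $U$ from Lemma 4.1. Apply Lemma 4.2 to the law given $U=u$, and let $\Pi_u$ be the projection onto the resulting subspace. Then $\mathrm E|\langle Z-\Pi_UZ,X\rangle|\le\tau$.

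Call $u$ *good* for $(z,x)$ if

$$\mathrm P(u\,|\,z,x)\le e^t\min\{\mathrm P(u\,|\,z),\mathrm P(u\,|\,x)\}.$$

The variable $\iota=\log\big(\mathrm P(U\,|\,Z,X)/\mathrm P(U\,|\,X)\big)$ has mean $I(U;Z\,|\,X)\le\Delta$. Its negative part has mean at most $\mathrm Ee^{-\iota}\le1$. Markov's inequality for its positive part gives $\mathrm P(\iota>t)\le(1+\Delta)/t=\tau$. The same holds with $Z$ and $X$ exchanged. Hence $U$ is good with probability at least $1-2\tau$.

Define

$$A_z=e^t\sum_u\mathrm P(u\,|\,z)\,\Pi_u,\qquad B_x=e^t\sum_u\mathrm P(u\,|\,x)\,\Pi_u,\qquad v_{zx}=\sum_{u\text{ good}}\mathrm P(u\,|\,z,x)\,\Pi_uz,$$

with each set to zero when its conditioning event is null. The traces are at most $D_0$, and $|v_{zx}|\le1$. For any $w$, Cauchy–Schwarz gives

$$\langle v_{zx},w\rangle^2\le\sum_{u\text{ good}}\mathrm P(u\,|\,z,x)\,|\Pi_uw|^2\le\min\{\langle w,A_zw\rangle,\langle w,B_xw\rangle\}.$$

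So this family lies in $\mathcal C$. On the support of $\mathrm P$,

$$\langle z-v_{zx},x\rangle=\sum_{u\text{ good}}\mathrm P(u\,|\,z,x)\langle z-\Pi_uz,x\rangle+\sum_{u\text{ not good}}\mathrm P(u\,|\,z,x)\langle z,x\rangle.$$

The two sums have mean absolute values at most $\tau$ and $2\tau$. This proves (8).

*A bound for every pair.* The left side of (8) is continuous, convex in the family and linear in $\mathrm P$. By the minimax theorem, one member of $\mathcal C$ satisfies (8) for all $\mathrm P$. Taking point masses gives

$$|\langle z-v_{zx},x\rangle|\le3\tau\qquad\text{for all }(z,x)\in\mathcal Z\times\mathcal X.$$

For this member, let $A(z)$ and $B(x)$ be spanned by the eigenvectors of $A_z$ and $B_x$ with eigenvalues above $\tau^2$. Every unit vector $w\perp A(z)$ has $\langle v_{zx},w\rangle^2\le\tau^2$. Thus $\operatorname{dist}(v_{zx},A(z))\le\tau$, and likewise for $B(x)$.

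The dimensions are at most $D_0/\tau^2$. Using $j\le2\Delta$, $\Delta\ge1$ and $\log(1/\tau)\le1/(e\tau)$,

$$\log(D_0/\tau^2)=t+1+(8j+2)\log(1/\tau)\le(3+18/e)\,\Delta/\tau\le10\Delta/\tau.$$

For a general unit vector $x$, use the subspace and vectors of its nearest point in $\mathcal X$, breaking ties in a fixed order. Since $|z-v|\le2$, this adds at most $2\tau$ to the last bound in (5). ∎

### 4.3. Verifying the James-Stein guarantee

We prove Theorem 3.1. Write

$$y_k/\sqrt p=a_kb+\xi_k,\qquad a_k=\psi_k|\beta|/\sqrt p,\qquad\xi_k=\epsilon_k/\sqrt p.$$

By Assumption 2.1, both $a_k$ and $1/a_k$ are $O_P(1)$, and $|\xi_k|^2=\delta^2+o_P(1)$. Also $\xi_k\perp b$ and $\Lambda=|a|^2/\delta^2$.

If a subspace $\mathcal E$ is independent of $y_k$ and has dimension at most $D+2$, then

$$\mathrm E|P_{\mathcal E}\xi_k|^2\le(D+2)|\Gamma|/p\to0,\tag{9}$$

because $D=p^{o(1)}$.

For $t\geq0$ let $\varphi_t(s)=s/(1+ts)$. On $s\ge0$ this function is increasing and $1$-Lipschitz, and $\varphi_t\circ\varphi_{t'}=\varphi_{t+t'}$. For $\nu>0$,

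$$(1-c)^2s+c^2\nu^2=\varphi_{1/\nu^2}(s)\qquad\text{when }c=\frac s{s+\nu^2}.\tag{10}$$

Let $z\in\mathcal Z$ minimize $r^2=\mathrm{SPH}(z\,|\,b)$. This target is nonrandom, and $\min_{\mathcal Z}J=\varphi_\Lambda(r^2)$.

*The first observation.* Let $v=v(z,y_1/|y_1|)$. Apply (9) to $\mathcal E=A(z)+\operatorname{span}(z)$. It gives $\langle z,\xi_1\rangle=o_P(1)$ and, by (5),

$$|\langle v,\xi_1\rangle|\le|P_{\mathcal E}\xi_1|+\tau|\xi_1|=o_P(1).$$

The last inequality in (5) gives $\langle z-v,a_1b+\xi_1\rangle=o_P(1)$. Dividing by $a_1$, we find $\langle v,b\rangle=\langle z,b\rangle+o_P(1)$.

Put $v'=\langle z,b\rangle v$. Since $|v|\le1$,

$$|v'-b|^2\le r^2+o_P(1)\qquad\text{and}\qquad\langle v'-b,\xi_1\rangle=o_P(1).$$

Let $c_1=r^2/(r^2+\delta^2/a_1^2)$. The vector $b+\xi_1/a_1$ is a multiple of $y_1$. So by (5), the combination $(1-c_1)v'+c_1(b+\xi_1/a_1)$ lies within $\tau$ of $V$. Its squared distance to $b$ is at most

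$$(1-c_1)^2r^2+c_1^2\delta^2/a_1^2+o_P(1).$$

With $\bar b=b-P_Vb$, identity (10) now yields

$$|\bar b|^2\le\varphi_{a_1^2/\delta^2}(r^2)+o_P(1).\tag{11}$$

*The remaining observations.* For $i\ne k$, apply (9) to $\operatorname{span}(\xi_i)$ to get $\langle\xi_i,\xi_k\rangle=o_P(1)$. Hence

$$L=aa^\top+\delta^2I+o_P(1).$$

The Weyl and Davis–Kahan bounds give $\hat\delta^2=\delta^2+o_P(1)$ and $\omega=a/|a|+o_P(1)$. Here we have chosen the sign of $\omega$, which does not affect the loss.

Let $S=\sum_{k\ge2}a_k^2$ and $\nu^2=\delta^2/S$. Multiplying $\eta$ and $\hat\nu$ by $|a|/S$ changes neither $c$ nor $\hat b$. After this rescaling,

$$\eta=b+w+o_P(1),\qquad w=\frac1S\sum_{k\ge2}a_k\xi_k,$$

where vector remainders are measured in norm. Both $|w|^2$ and $\hat\nu^2$ equal $\nu^2+o_P(1)$.

The subspace $V+\operatorname{span}(b)$ depends only on $y_1$. By (9), $P_Vw=o_P(1)$ and $\langle\bar b,w\rangle=o_P(1)$. Since $\nu$ and $1/\nu$ are $O_P(1)$, it follows that

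$$\eta-P_V\eta=\bar b+w+o_P(1),\qquad c=\frac{|\bar b|^2}{|\bar b|^2+\nu^2}+o_P(1).$$

In particular, the denominators in Steps 1 and 2 are nonzero with probability tending to one. We obtain $\hat\eta-b=-(1-c)\bar b+cw+o_P(1)$. By (10) and (11),

$$\mathrm{SPH}(\hat b\,|\,b)\le|\hat\eta-b|^2=\varphi_{S/\delta^2}(|\bar b|^2)+o_P(1)\le\varphi_{(S+a_1^2)/\delta^2}(r^2)+o_P(1).$$

The first inequality holds also when $\hat\eta=0$. The last subscript is $\Lambda$, which completes the proof. ∎

### 4.4. A Reed–Muller example

We prove Theorem 3.2. In the example, $\beta$ encodes a polynomial of degree at most $n$, and each observation reveals its values on a random hyperplane. The product of the $n$ hyperplane equations can then be added to the polynomial without changing the data.

*The models.* Let $\mathbb F$ be the field with $q$ elements, and let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. Let $d$ be the largest integer with $M=q^d\le p-2$. Choose orthonormal vectors $e_0$, $e_1$ and $(u_i)_{i\in\mathbb F^d}$ in $\mathbb R^p$, with $e_0=(1,\dots,1)^\top/\sqrt p$. Set

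$$\sigma_1^2=\frac{\delta^2}{q-1}\le\sigma^2,\qquad\beta^\circ=\sqrt p\,\Big(\mu e_0+\sqrt{\sigma^2-\sigma_1^2}\;e_1\Big).$$

For each formal polynomial $f$ over $\mathbb F$ in $d$ variables of total degree at most $n$, define

$$\beta_f=\beta^\circ+\sigma_1\sqrt{p/M}\,\sum_i\chi(f(i))\,u_i.$$

Then $m(\beta_f)=\mu$ and $s^2(\beta_f)=\sigma^2$. The logarithm of the number of polynomials is

$$\binom{d+n}n\log q\le(1+o(1))\frac{(\log p)^n}{n!\,(\log q)^{n-1}}.$$

This is at most $(\log p)^n$ for large $p$, since $n!(\log2)^{n-1}>1$ for $n\ge2$.

Let $l$ be uniform among the nonconstant affine functions on $\mathbb F^d$, and let $\psi$ be an independent fair sign. The model indexed by $f$ is $y=\psi\beta_f+\epsilon$, where

$$\epsilon=\psi\,\sigma_1\sqrt{p/M}\,\sum_i\zeta_i\,\chi(f(i))\,u_i,\qquad\zeta_i=q\,1_{\{l(i)=0\}}-1.$$

A hyperplane has $M/q$ points, so $\sum_i\zeta_i=0$ and $\sum_i\zeta_i^2=M(q-1)$. Hence $\langle\epsilon,\beta_f\rangle=0$ and $|\epsilon|^2=\delta^2p$.

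The law of $l$ is invariant under the affine group, which is transitive on ordered pairs of distinct points. The same two identities therefore give

$$\mathrm E\zeta_i=0,\qquad\mathrm E\zeta_i^2=q-1,\qquad\mathrm E\zeta_i\zeta_{i'}=-\frac{q-1}{M-1}\quad(i\ne i').$$

Thus $\mathrm Ey=0$, $\mathrm E(\psi\epsilon)=0$ and $\Sigma=\beta_f\beta_f^\top+\Gamma$ with $\Gamma\beta_f=0$. Every nonzero eigenvalue of $\Gamma$ equals $\delta^2p/(M-1)$. Since $p\le qM+1$, this is at most $2q\delta^2$ once $M\ge3$.

*What the data leave undetermined.* It suffices to bound the average loss for a uniformly random $f$. Let $(\psi_k,l_k)$ generate the $k$th observation, so that

$$y_k=\psi_k\Big(\beta^\circ+q\sigma_1\sqrt{p/M}\sum_{i:\,l_k(i)=0}\chi(f(i))\,u_i\Big).$$

The polynomial $g=l_1\cdots l_n$ has degree $n$ and vanishes on all $n$ hyperplanes. Let $\mathcal G$ be the $\sigma$-field generated by all the $(\psi_k,l_k)$ and the coset $f+\mathbb Fg$. The data are $\mathcal G$-measurable. Given $\mathcal G$, the polynomial $f$ is uniform on this coset, which we write as $\{f_0+tg:t\in\mathbb F\}$.

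With probability tending to one, the linear parts of $l_1,\dots,l_n$ are linearly independent. We work on this event. Then $(l_1(i),\dots,l_n(i))$ takes each value in $\mathbb F^n$ equally often. So $g$ is nonzero on a fraction $\pi=(1-1/q)^n$ of the points, and it takes each nonzero value equally often.

Write $\beta_{f_0+tg}=\beta'+w_t$, where $w_t$ collects the terms $u_i$ with $g(i)\ne0$. The vector $\beta'$ does not depend on $t$ and is orthogonal to every $w_t$. Since $\chi$ sums to zero over $\mathbb F$,

$$\sum_tw_t=0,\qquad|w_t|^2=p\sigma_1^2\pi,\qquad\langle w_t,w_{t'}\rangle=-\frac{p\sigma_1^2\pi}{q-1}\quad(t\ne t').$$

It follows that

$$\mathrm E(\beta\beta^\top\,|\,\mathcal G)=\beta'\beta'^\top+\frac1q\sum_tw_tw_t^\top.$$

The two terms have orthogonal ranges. From the Gram matrix of the $w_t$, the second term has norm

$$\frac{p\sigma_1^2\pi}{q-1}\le\frac{p\sigma_1^2}q\le p\sigma_1^2(1-\pi)\le|\beta'|^2.$$

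The largest eigenvalue of the sum is therefore $|\beta'|^2=|\beta|^2-p\sigma_1^2\pi$. On the event above, every estimator $\tilde b$ consequently satisfies

$$\mathrm E\big(\mathrm{SPH}(\tilde b\,|\,b)\,\big|\,\mathcal G\big)\ge\frac{\sigma_1^2\pi}{\mu^2+\sigma^2}=\frac{\delta^2}{q(\mu^2+\sigma^2)}\Big(1-\frac1q\Big)^{n-1}=\rho J_0.$$

Taking expectations and letting $p\uparrow\infty$ proves the theorem. ∎

**Remark 4.3.** The bound on the loss holds for any $d\uparrow\infty$ with $q^d\le p-2$, and then $|\Gamma|=\delta^2p/(q^d-1)=o(p)$. So if condition 4 of Assumption 2.1 were weakened to $|\Gamma|=o(p)$, Theorem 3.1 would fail for lists that grow arbitrarily slowly.

## A. Auxiliary proofs

*Proof of Lemma 4.1.* For a law $Q$ on the product of the two alphabets, write $Q_1,Q_2$ for its marginals and $H$ for entropy. Set

$$\Psi(Q)=H(Q_1)+H(Q_2)-\lambda H(Q).$$

The function $\Psi$ is continuous on a simplex, so the convex hull of its graph is compact. Hence, among the representations of the law of $(Z,X)$ as a finite mixture $\sum_u\pi_uQ^u$ with positive weights, one minimizes $\sum_u\pi_u\Psi(Q^u)$. Let $U$ be its mixture label.

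*The information bound.* Put $I_0=I(U;Z,X)$. Comparison with the one-term mixture gives

$$I(U;Z)+I(U;X)\ge\lambda I_0.$$

Since $I(U;X)\le I_0$ and $I(U;Z)\le\log N$, we get $(\lambda-1)I_0\le\log N$. By the chain rule,

$$I(U;Z\,|\,X)+I(U;X\,|\,Z)=2I_0-I(U;X)-I(U;Z)\le(2-\lambda)I_0\le\kappa\log N,$$

because $(2-\lambda)/(\lambda-1)=\kappa$.

*Hypercontractivity.* Fix a component $Q=Q^u$ and a law $R$ supported within the support of $Q$. For small $t>0$, the measure $R'=(Q-tR)/(1-t)$ is a law. Splitting $Q$ into $R$ and $R'$ cannot lower the objective, so

$$\Psi(Q)\le t\Psi(R)+(1-t)\Psi(R').$$

Writing $\mathrm{KL}$ for relative entropy, we have

$$H(Q)-tH(R)-(1-t)H(R')=t\,\mathrm{KL}(R\|Q)+(1-t)\,\mathrm{KL}(R'\|Q)=t\,\mathrm{KL}(R\|Q)+O(t^2).$$

The same expansion holds for each marginal. Dividing by $t$ and letting $t\downarrow0$ yields

$$\mathrm{KL}(R_1\|Q_1)+\mathrm{KL}(R_2\|Q_2)\le\lambda\,\mathrm{KL}(R\|Q).\tag{12}$$

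For positive $F$ and $G$, take $R(z,x)$ proportional to $F(z)G(x)Q(z,x)$. By (12),

$$\begin{aligned}\lambda\log\mathrm E_Q(FG)&=\mathrm E_R\log F^\lambda+\mathrm E_R\log G^\lambda-\lambda\,\mathrm{KL}(R\|Q)\\&\le\big(\mathrm E_R\log F^\lambda-\mathrm{KL}(R_1\|Q_1)\big)+\big(\mathrm E_R\log G^\lambda-\mathrm{KL}(R_2\|Q_2)\big)\\&\le\log\mathrm E_QF^\lambda+\log\mathrm E_QG^\lambda,\end{aligned}$$

where the last step is Jensen's inequality. This is (6) for positive functions. The general case follows by continuity and by passing to absolute values. ∎
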